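# ON THE ASYMPTOTIC DISTRIBUTIONS OF KERNELS SELECTED BY MALLOWS' CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallows' criterion is normally used to choose the bandwidth of a given kernel. We determine what it selects when it may choose the kernel as well. The setting is a circular design with an odd number $T$ of equally spaced points, independent Gaussian errors of variance $\sigma^2$, and a nonconstant periodic regression function of Sobolev smoothness greater than $9/4$. Over all symmetric nonnegative kernels, and for a regression function of least period one, the selected kernel is a sparse random comb with a normal envelope. Its sum of squared errors is asymptotic to $(5/\sqrt3)\,\sigma^2(T/\log T)^{1/2}$, whatever the regression function, whereas order $T^{1/5}$ is attainable. Over symmetric unimodal kernels, the criterion recovers the Epanechnikov kernel with its optimal bandwidth. The weights then have relative errors of order $T^{-1/15}$ with a Chernoff limit, and the excess loss is an explicit multiple of $T^{1/15}$. The width of this kernel has relative error of order $T^{-1/10}$ and is approximately a linear combination of independent exponential variables, the same combination that Chiu found for a prescribed kernel.

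*Key words and phrases.* Kernel regression, kernel selection, periodogram, isotonic regression, Chernoff distribution.

## 1. Introduction

Consider observations
$$Y(t)=S(t)+\varepsilon(t),\qquad S(t)=m(t/T),\qquad t=0,\dots,T-1,$$
where the errors are independent $N(0,\sigma^2)$ variables and $m$ is smooth and periodic. We take $T=2N+1$, read indices modulo $T$, and represent lags by $-N,\dots,N$. A kernel estimate of $S$ is a circular convolution $a*Y$. For a kernel $w$ and a bandwidth $\beta$, the weights are $a(k)=(T\beta)^{-1}w\{k/(T\beta)\}$. The loss is $L(a)=\|S-a*Y\|^2$, where $\|\cdot\|$ is the Euclidean norm. The criterion of Mallows (1973),
$$\hat R(a)=\|Y-a*Y\|^2-T\sigma^2+2T\sigma^2a(0),\tag{1.1}$$
is an unbiased estimate of the risk $R(a)=EL(a)$.

For a prescribed $w$, the bandwidth that minimizes (1.1) is asymptotically normal [Rice (1984); Härdle, Hall and Marron (1988)]. Chiu (1990) expressed its error as a weighted sum of periodogram ordinates, and deduced a chi-squared approximation whose degrees of freedom grow like $T^{1/5}$. He also drew attention to the multiple local minima of the criterion. Yet his Fourier formula shows that (1.1) is a convex quadratic function of the weights. The local minima arise only because the weights are confined to a curve indexed by $\beta$.

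This suggests minimizing over a convex set of kernels. Let $\mathcal P$ be the set of symmetric probability vectors on the lags. Each of its members comes from some smooth nonnegative kernel and some bandwidth. Let $\mathcal U\subset\mathcal P$ consist of the vectors that are nonincreasing in $|k|$. Write $\hat a$ and $\tilde a$ for the minimizers of (1.1) over $\mathcal P$ and over $\mathcal U$. Both are almost surely unique. We ask what they look like, and in particular whether they find the optimal kernel of Epanechnikov (1969).

Under the assumptions in the abstract, the two answers are very different. The vector $\hat a$ is concentrated on a sparse random set of lags, its envelope is the normal density, and its loss has the wrong order. The vector $\tilde a$ converges to the Epanechnikov kernel and obeys cube root asymptotics, with Chiu's $T^{1/5}$ in the role of the sample size. In both cases we obtain the exact constant in the loss.

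Data-driven choice among kernels has been studied by Hall and Marron (1988), Ormoneit and Hastie (2000) and Lerasle, Magalhães and Reynaud-Bouret (2016). Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015) give risk bounds for filters fitted by convex optimization. Minimization over $\mathcal P$ resembles convex aggregation of $T$ functions. There the minimax excess risk, on our scale, has order $(T\log T)^{1/2}$ [Tsybakov (2003)], and least squares attains it [Lecué (2013)]. Those results do not cover a dictionary made of shifted copies of the data, and the loss found here is smaller by a factor $\log T$. Beran and Dümbgen (1998) and Chen, Klusowski and Tan (2023) reduce the combination of nested projections to isotonic regression. Their constraint is monotonicity along an orthogonal basis, whereas ours is monotonicity in the lag. We know of no earlier limit distribution for the selected kernel itself.

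## 2. Asymptotic distributions

Put $M=\sigma^{-2}\int_0^1m''(x)^2\,dx$. Define $\tau>0$ and $h>0$ by
$$\tau^{9/4}e^{\tau^2/2}=(2/M)^{1/4}T^{3/8},\qquad h^4=\frac{2}{M\tau\sqrt T}.\tag{2.1}$$
Then $\tau^2\sim\frac34\log T$, and $h$ has order $(T\log T)^{-1/8}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**THEOREM 1.** *Under Assumptions 1–3 of Section 4 (Gaussian errors, odd $T$, and a smooth $m$ of least period one), the following hold.*

(i) *In probability,*
$$\frac{L(\hat a)}{\sigma^2(T/\log T)^{1/2}}\to\frac5{\sqrt3},\qquad \frac{\hat R(\hat a)}{\sigma^2(T\log T)^{1/2}}\to-\sqrt3 .$$

(ii) *For every real $x$, $\sum_{k\le xTh}\hat a(k)\to\Phi(x)$ in probability.*

(iii) *A random set of $O_p\{(T\log T)^{1/2}\}$ lags carries all but $o_p(1)$ of the mass of $\hat a$.*

The envelope in (ii) extends over about $T^{7/8}$ lags, so the set in (iii) is a vanishing fraction of them. The proof identifies $\hat a$, up to $o_p(1)$ in total mass, with the excess of the noise autocovariances over a high parabolic threshold.

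For the unimodal class, let
$$w(x)=\tfrac34(1-x^2)_+,\qquad b=\{15/(TM)\}^{1/5},\qquad H=Tb,\qquad a^*(k)=\frac{w(k/H)}{\sum_lw(l/H)}.$$
These are the Epanechnikov weights with the asymptotically optimal half-width $b$, which depends on the unknown $m$. Let $\zeta$ be the location of the maximum of $\mathbb B(t)-t^2$, where $\mathbb B$ is a standard two-sided Brownian motion [Chernoff (1964)]. It is known that $E\zeta^2=0.26356\ldots$ [Groeneboom and Wellner (2001)].

**THEOREM 2.** *Under Assumptions 1 and 2 (Gaussian errors, odd $T$, and a smooth nonconstant periodic $m$), the following hold.*

(i) *For finitely many distinct points $x\in(0,1)$, the variables*
$$b^{-1/3}\{H\tilde a(\lfloor xH\rfloor)-w(x)\}$$
*converge jointly in distribution to independent variables distributed as $(6x)^{1/3}\zeta$.*

(ii) *In probability, $bL(a^*)\to\frac34\sigma^2$ and*
$$b^{1/3}\{L(\tilde a)-L(a^*)\}\to\tfrac15\,6^{5/3}E\zeta^2\,\sigma^2=1.044\ldots\,\sigma^2 .$$

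Although $\tilde a$ has no bandwidth parameter, it has a width. Put $\mu(a)=\sum_ka(k)(k/T)^2$. Since $\mu(a^*)\sim b^2/5$, we define $\tilde b=\{5\mu(\tilde a)\}^{1/2}$. Let
$$\lambda_j=\frac{2\pi j}T,\qquad W_j(u)=\sum_ku(k)\cos\lambda_jk,\qquad I_j=\frac1{T\sigma^2}\Big|\sum_t\varepsilon(t)e^{-i\lambda_jt}\Big|^2 .$$
The variables $I_1,\dots,I_N$ are independent and standard exponential. Finally, put
$$v(x)=-w(x)-xw'(x)=\tfrac34(3x^2-1)1\{|x|\le1\},\qquad v_H(k)=H^{-1}v(k/H).$$

**THEOREM 3.** *Under Assumptions 1 and 2,*
$$\tilde b-b=-\frac{4b^3}3\sum_{j=1}^N(I_j-1)V_j+o_p(b^{3/2}),\qquad V_j=-b^{-1}\{1-W_j(a^*)\}W_j(v_H).\tag{2.2}$$
*In particular, $b^{-3/2}(\tilde b-b)$ is asymptotically normal with mean zero and variance $\frac89\int(v-w*v)^2$.*

**REMARK 1.** The sum in (2.2) is the expression in Theorem 1 of Chiu (1990), evaluated at the Epanechnikov kernel. Thus freeing the shape of the kernel within $\mathcal U$ adds no first-order term to the error in its width.

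**REMARK 2.** A heuristic explains the rates. The random part of (1.1) is essentially linear in $a$, and its coefficients are the autocovariances of the noise, which are uncorrelated. Minimizing the criterion therefore amounts to a least squares fit to a parabola observed in white noise, with effective sample size $1/b\asymp T^{1/5}$. A parametric fit has relative error $T^{-1/10}$, and a monotone fit has relative error $T^{-1/15}$. A fit that is merely nonnegative follows the largest values of the noise.

The Appendix shows that all three theorems remain true when $\sigma^2$ in (1.1) is replaced by a $\sqrt T$-consistent estimate.

## 3. A numerical illustration

The numbers below come from the leading terms in Section 2 and not from simulation. Take the example of Rice (1984) and Chiu (1990), in which $m(x)=x^3(1-x)^3$ and $\sigma=0.003$. Then $\int(m'')^2=2/35$, so $b=0.126$ for $T=75$ and $b=0.095$ for $T=300$. The relative excess loss in Theorem 2 has leading term $1.39\,b^{2/3}$, which equals $0.35$ and $0.29$ for these sample sizes.

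By comparison, the biweight kernel used by those authors has an asymptotic risk only $0.49\%$ above that of the Epanechnikov kernel. The two losses of efficiency become equal at about $T=6\times10^{15}$. So the unimodal selector is asymptotically efficient, but the theory gives no reason to prefer it to a good prescribed kernel in practice. The convergence in Theorem 1 is slower still: (2.1) gives $\tau=0.74$ at $T=75$, while the theorem concerns large $\tau$.

## 4. Assumptions and proofs

**ASSUMPTION 1.** The sample size $T$ is odd, and the errors are independent $N(0,\sigma^2)$ variables.

**ASSUMPTION 2.** The function $m$ is continuous, nonconstant and of period one. Its Fourier coefficients satisfy $\sum_j|j|^{4+2\alpha}|m_j|^2<\infty$ for some $\alpha>1/4$.

**ASSUMPTION 3.** The function $m$ has no period in $(0,1)$.

Every nonconstant function that satisfies Chiu's smoothness assumption satisfies Assumption 2. We may take $\alpha<1/2$ and, by scaling, $\sigma=1$. Throughout, $T$ is large, $\ell=\log T$, and $C$ is a positive constant that may change from line to line. Sums over frequencies run over $|j|\le N$ unless otherwise indicated.

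Define the centered autocovariances
$$\gamma(k)=\sum_t\varepsilon(t)\varepsilon(t+k)-T1\{k=0\}.$$
The variables $\gamma(1),\dots,\gamma(N)$ are uncorrelated and have variance $T$. For any real vector $u$,
$$\langle u,\gamma\rangle=\sum_j(I_j-1)W_j(u),\qquad \sum_jW_j(u)^2\le T\|u\|^2,\tag{4.1}$$
with equality in the second relation when $u$ is symmetric. Here $I_{-j}=I_j$, and $I_0$ is a $\chi_1^2$ variable independent of the others. Bernstein's inequality gives, for real $t_j$ and $x>0$,
$$P\Big[\Big|\sum_j(I_j-1)t_j\Big|>C\Big\{\Big(x\sum_jt_j^2\Big)^{1/2}+x\max_j|t_j|\Big\}\Big]\le2e^{-x}.\tag{4.2}$$
In particular, $E|\langle u,\gamma\rangle|^8\le C(T\|u\|^2)^4$.

Let $y_k=k/T$, and let $\delta_k$ put mass $\frac12$ at each of $\pm k$, with $\delta_0$ a unit mass. Every $a\in\mathcal P$ equals $\sum_ka(k)\delta_k$. Let $U_n$ be uniform on $\{-n,\dots,n\}$. Every $a\in\mathcal U$ is a mixture of the $U_n$, with weights $(2n+1)\{a(n)-a(n+1)\}$, where $a(N+1)$ is read as zero.

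For $a,a'\in\mathcal P$, put $r(a)=S-a*S$ and
$$B(a,a')=\langle r(a),r(a')\rangle,\qquad X(a,a')=\langle r(a),a'*\varepsilon\rangle,\qquad D(a,a')=\langle r(a),\varepsilon-a'*\varepsilon\rangle .$$
These forms are affine in each argument, and $B$ and $D$ are symmetric. Expanding the squares gives $R(a)=B(a,a)+T\|a\|^2$ and
$$\hat R(a)=\gamma(0)+R(a)-2\langle a,\gamma\rangle+\langle a*a,\gamma\rangle+2D(a,a),\tag{4.3}$$
$$L(a)=R(a)+\langle a*a,\gamma\rangle-2X(a,a).\tag{4.4}$$
With $s_j=T^{-1}\sum_tS(t)e^{-i\lambda_jt}$, Parseval's formula gives
$$B(a,a')=T\sum_j|s_j|^2\{1-W_j(a)\}\{1-W_j(a')\}.$$

**LEMMA 1.** *Under Assumption 2, $\sum_j|j|^{4+2\alpha}|s_j|^2\le C$ and $\sum_j(2\pi j)^4|s_j|^2=M+O(T^{-\alpha})$. If $|y_k|,|y_l|\le y$, then*
$$B(\delta_k,\delta_l)=\tfrac14TMy_k^2y_l^2+O(Ty^{4+2\alpha}+T^{1-\alpha}y^4).\tag{4.5}$$
*For $a,a'\in\mathcal U$ we have $B(a,a')\ge T\mu(a)\mu(a')/C$. If Assumption 3 also holds, then $B(a,a)\ge T\mu(a)^2/C$ for all $a\in\mathcal P$.*

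PROOF. Since $s_j=\sum_nm_{j+nT}$, the Cauchy–Schwarz inequality gives $\sum_j|s_j-m_j|^2\le CT^{-4-2\alpha}$. The first two assertions follow. Formula (4.5) then follows from
$$0\le\tfrac12\theta^2-(1-\cos\theta)\le C|\theta|^{2+\nu},\qquad0\le\nu\le2,\tag{4.6}$$
with $\nu=2\alpha$.

Fix $j>0$ with $m_j\ne0$, and let $n_0=\lfloor T/(2j)\rfloor$. For $|k|\le n_0$ we have $1-\cos\lambda_jk\ge8y_k^2$. For $n>n_0$ we have $U_n\ge U_{n_0}/C$. Hence $1-W_j(U_n)\ge\mu(U_n)/C$ for every $n$. Mixing over $n$ and keeping only the $j$th term of $B$ proves the bound on $\mathcal U$.

Under Assumption 3, there is a finite set $J$ of positive integers, with greatest common divisor one, on which $m_j\neq0$. Then
$$\sum_{j\in J}(1-\cos2\pi jy)\ge y^2/C,\qquad|y|\le\tfrac12.\tag{4.7}$$
Thus $\sum_{j\in J}\{1-W_j(a)\}\ge\mu(a)/C$, which proves the last assertion. □

**LEMMA 2.** *Under Assumptions 1 and 2, there is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which $\max_jI_j\le C\ell$ and*
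$$\Big|\sum_{k\in J}\gamma(k)\Big|\le C\ell(T|J|)^{1/2}\quad\text{for every arc }J\text{ of consecutive lags},\tag{4.8}$$
$$|X(\delta_k,\delta_l)|\le C\ell\sqrt T\,y_k^2,\qquad|D(\delta_k,\delta_l)|\le C\ell\sqrt T\,y_k^2|y_l|^\alpha\quad\text{for all }k,l.\tag{4.9}$$
*On $\mathcal E$, every $a\in\mathcal U$ satisfies*
$$\|a*\gamma\|_\infty\le C\ell^2\sqrt T\,\|a\|.\tag{4.10}$$

PROOF. The bounds on $I_j$ and on the arc sums follow from (4.1), (4.2) and a union bound. The variables in (4.9) are centered Gaussian. By Lemma 1, their variances are at most $CTy_k^4$ and $CTy_k^4|y_l|^{2\alpha}$, so another union bound applies. For $a\in\mathcal U$, (4.8) gives
$$\|a*\gamma\|_\infty\le C\ell\sqrt T\sum_{n\ge0}\{a(n)-a(n+1)\}(2n+1)^{1/2}\le C\ell\sqrt T\sum_{n\ge0}a(n)(n+1)^{-1/2}.$$
The Cauchy–Schwarz inequality now yields (4.10). □

Over $\mathcal P$, the quadratic term in (4.3) needs a different treatment. The next lemma is a weak restricted isometry bound of the kind proved by Rudelson and Vershynin (2008) and Krahmer, Mendelson and Rauhut (2014). We give a direct proof by Maurey's sampling method [Pisier (1981)].

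**LEMMA 3.** *Under Assumption 1, with probability tending to one,*
$$|\langle a*a,\gamma\rangle|\le T^{-1/25}(T\|a\|^2+\sqrt T)\qquad\text{for all }a\in\mathcal P.$$

PROOF. Write $W_j=W_j(a)$ and $Q=T\|a\|^2=\sum_jW_j^2$. Then $\langle a*a,\gamma\rangle=\sum_j(I_j-1)W_j^2$. Let $\eta=T^{-1/10}$, and split $x^2$ into
$$\psi_1(x)=\min(x^2,\eta^2),\qquad\psi_2(x)=(x^2-\eta^2)_+.$$

The function $\psi_1$ is $2\eta$-Lipschitz and vanishes at zero. Let $\epsilon_j'$ be independent random signs. Symmetrization and the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12] give
$$E\sup_{a\in\mathcal P}\Big|\sum_{j=1}^N(I_j-1)\psi_1(W_j)\Big|\le C\eta\,E\max_k\Big|\sum_{j=1}^N\epsilon'_j(I_j-1)\cos\lambda_jk\Big|\le C\ell T^{2/5}.$$
The term with $j=0$ is $O_p(1)$.

For $\psi_2$, let $n=\lceil4\eta^{-4}\ell\rceil$ and draw $n$ independent lags $k_i$ from $a$. By Hoeffding's inequality, some realization $a'=n^{-1}\sum_i\delta_{k_i}$ has $|W_j(a')-W_j|\le\eta^2$ for all $j$. If $\psi_2$ is nonzero at $W_j$ or at $W_j(a')$, then $|W_j|\ge\eta/2$. Hence
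$$|\psi_2\{W_j(a')\}-\psi_2(W_j)|\le C\eta W_j^2\qquad\text{for all }j.$$
When $\max_jI_j\le C\ell$, replacing $a$ by $a'$ therefore changes $\sum_j(I_j-1)\psi_2(W_j)$ by at most $C\ell\eta Q$. Also $\sum_j\psi_2\{W_j(a')\}^2\le CQ$.

There are at most $T^n$ possible vectors $a'$. Apply (4.2) to each of them with $x=2n\ell$. With probability tending to one, uniformly in $a$,
$$\Big|\sum_j(I_j-1)\psi_2\{W_j(a')\}\Big|\le C(\ell T^{1/5}Q^{1/2}+\ell^2T^{2/5}).$$
Since $T^{1/5}Q^{1/2}\le T^{-1/20}(Q+\sqrt T)$, all these bounds are $o(T^{-1/25})(Q+\sqrt T)$. □

We now construct the comb that approximates $\hat a$. Put
$$\Delta=\sqrt T/\tau,\qquad n_T=\tau\sqrt T,\qquad Z_k=\gamma(k)/\sqrt T.$$
Let $g$ be the real vector obtained from $S$ by multiplying each $s_j$ by $\frac12h^2(2\pi j)^2$. By (2.1) and Lemma 1, $\|g\|^2\sim\Delta/2$. Define
$$u(k)=\frac{\langle g,r(\delta_k)\rangle}\Delta=\frac1{Mh^2}\sum_j(2\pi j)^2|s_j|^2(1-\cos\lambda_jk).$$
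By (4.6), $u(k)-\frac12(y_k/h)^2\to0$ uniformly for bounded $y_k/h$. By (4.7), $u(k)\ge(y_k/h)^2/C$ for all $k$. Set
$$z(k)=\tau(Z_k-\tau)-u(k),\qquad a^\circ(k)=z_+(k)/n_T,$$
where $z_+$ and $z_-$ denote the positive and negative parts of $z$.

**LEMMA 4.** *Under Assumptions 1–3, the number of lags with $z(k)>-1$ is $O_p(n_T)$. For $p=1,2$ and every continuous function $\psi$ of polynomial growth,*
$$n_T^{-1}\sum_k\psi(y_k/h)z_+(k)^p\to p!\int\psi\phi\qquad\text{in probability}.$$

PROOF. Since $Z_0=O_p(1)$, we may omit the lag zero. For $k\ne0$, the variable $Z_k$ has mean zero and variance one. By (4.1), its cumulant of order $q\ge3$ is at most $q!(C/\sqrt T)^{q-2}$ in absolute value. Under this condition, the theorem of Statulevičius (1966) gives $P(Z_k>x)/\{1-\Phi(x)\}\to1$ uniformly for $0\le x=o(T^{1/6})$, and uniformly in $k$. By (4.2), values $Z_k>\ell$ contribute less than any power of $T$ to the expectations below.

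Integrating the tails, we obtain for $p=0,1,2$, uniformly in $\theta\ge-1$ and $k\neq0$,
$$E\{\tau(Z_k-\tau)-\theta\}_+^p=\{1+o(1)\}\frac{\phi(\tau)}\tau\int_0^\infty s^p\exp\Big\{-(s+\theta)-\frac{(s+\theta)^2}{2\tau^2}\Big\}ds,\tag{4.11}$$
up to an additive error smaller than any power of $T$. Here $x_+^0$ means $1\{x>0\}$. The integral is at most $p!e^{-\theta}$, and converges to this value locally uniformly.

By (2.1), $Th\,e^{-\tau^2/2}/\tau=n_T$. Take $\theta=u(k)$ in (4.11) and sum over $k$. Dominated convergence of the Riemann sums shows that
$$F=\sum_{k\neq0}\psi(y_k/h)z_+(k)^p$$
satisfies $EF/n_T\to p!\int\psi\phi$. Taking $p=0$ and $\theta=u(k)-1$ proves the first assertion.

It remains to bound the variance of $F$ for $p=1,2$. Let $F_k$ be the derivative of the $k$th summand with respect to $Z_k$. The gradient of $F$ with respect to $\varepsilon$ is $2T^{-1/2}(\sum_kF_k\delta_k)*\varepsilon$. Its squared norm is at most $4\max_jI_j\sum_kF_k^2$. By (4.11), $E\sum_kF_k^2\le C\tau^2n_T$. The event $\max_jI_j>C\ell$ makes a negligible contribution to the expectation when $C$ is large. The Gaussian Poincaré inequality therefore gives $\operatorname{var}F\le C\ell^2n_T=o(n_T^2)$. □

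PROOF OF THEOREM 1. For $a\in\mathcal P$,
$$B(a,a)=\|r(a)-g\|^2+2\Delta\langle a,u\rangle-\|g\|^2 .$$
Also $\gamma-\Delta u=\tau\sqrt T+\Delta z$ and $\Delta z_+=Ta^\circ$. Completing the square gives the identity
$$R(a)-2\langle a,\gamma\rangle=\Psi(a)-\|g\|^2-T\|a^\circ\|^2-2\tau\sqrt T,\tag{4.12}$$
where
$$\Psi(a)=\|r(a)-g\|^2+T\|a-a^\circ\|^2+2\Delta\langle a,z_-\rangle .$$
All three terms of $\Psi$ are nonnegative.

By Lemma 4, $\sum_ka^\circ(k)\to1$ and $T\|a^\circ\|^2/\Delta\to2$ in probability. Let $\bar a=a^\circ/\sum_ka^\circ(k)$. The same lemma gives $\mu(\bar a)/h^2\to1$ in probability and $\sum_k\bar a(k)|y_k|^{2+\alpha}=O_p(h^{2+\alpha})$. By (4.6) with $\nu=\alpha$ and Lemma 1,
$$\|r(\bar a)-g\|^2\le CT\Big[\{\mu(\bar a)-h^2\}^2+\Big\{\sum_k\bar a(k)|y_k|^{2+\alpha}\Big\}^2\Big]=o_p(\Delta).$$
Since $\langle\bar a,z_-\rangle=0$, it follows that $\Psi(\bar a)=o_p(\Delta)$.

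By (4.9) and Lemma 1, $|D(a,a)|+|X(a,a)|\le C\ell B(a,a)^{1/2}$ on $\mathcal E$. Moreover, $R(a)\le2\Psi(a)+O_p(\Delta)$. Together with Lemma 3, these bounds show that, uniformly over $\mathcal P$,
$$|\langle a*a,\gamma\rangle|+|D(a,a)|+|X(a,a)|\le o_p(1)\{\Psi(a)+\Delta\}.\tag{4.13}$$
Now (4.3), (4.12) and $\hat R(\hat a)\le\hat R(\bar a)$ imply
$$\Psi(\hat a)=o_p(\Delta).$$

Consequently $B(\hat a,\hat a)/\Delta\to\frac12$ and $T\|\hat a\|^2/\Delta\to2$ in probability. By (4.4) and (4.13), $L(\hat a)/\Delta\to\frac52$. By (4.3) and (4.12), $\hat R(\hat a)=-2\tau\sqrt T+O_p(\sqrt T)$. Since $\tau^2\sim\frac34\log T$, this proves (i).

Let $J=\{k:z(k)>-1\}$. Outside $J$, the vector $a^\circ$ vanishes and $\hat a$ has mass at most $\Psi(\hat a)/(2\Delta)=o_p(1)$. With Lemma 4, this proves (iii). On $J$,
$$\sum_{k\in J}|\hat a(k)-a^\circ(k)|\le\{|J|\Psi(\hat a)/T\}^{1/2}=o_p(1),$$
because $n_T\Delta=T$. Thus $\|\hat a-a^\circ\|_1=o_p(1)$, and (ii) follows from Lemma 4 with $p=1$. □

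We turn to the unimodal class. For the rest of this section only Assumptions 1 and 2 are needed. Note that $T\asymp b^{-5}$ and $H\asymp b^{-4}$. Write $\tilde O(\cdot)$ for a bound that holds on $\mathcal E$ up to a constant times a power of $\ell$. Put
$$x_k=k/H,\qquad f=H\tilde a,\qquad\xi=b\gamma .$$
Functions of $x$ are identified with their values at the points $x_k$. Let $[F]=H^{-1}\sum_kF(k)$, and let $[F]_t$ be the same sum restricted to $|x_k|\le t$. For the piecewise polynomials that occur below, these sums differ from integrals by $O(1/H)$.

For a constant $A\ge2$, let $K=\lfloor AH\rfloor$. Let $\Pi$ be the projection onto the cone of nonnegative symmetric vectors on $|k|\le K$ that are nonincreasing in $|k|$. For a symmetric $F$, write $\bar F(s,t)$ for its average over $s\le|l|\le t$. The formula for isotonic regression [Robertson, Wright and Dykstra (1988), Chapter 1] is
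$$\Pi F(k)=\Big\{\min_{0\le s\le|k|}\ \max_{|k|\le t\le K}\bar F(s,t)\Big\}_+ .\tag{4.14}$$
In particular, $\Pi$ is a contraction in the maximum norm.

**LEMMA 5.** *There is a constant $A\ge2$ such that, on $\mathcal E$, the vector $f$ vanishes for $|k|>K$ and satisfies*
$$f=\Pi(p+\xi+e),\qquad p(x)=\kappa_0-\kappa_1x^2,\qquad\kappa_1=\tfrac{15}4[x^2f].$$
*Here $|\kappa_0|\le C$, $1/C\le\kappa_1\le C$, and $p(x)\le0$ for $|x|\ge A-1$. Uniformly in $|k|\le K$,*
$$e=-b\,\tilde a*\gamma+O(b^{2\alpha})=\tilde O(b^{1/2}).$$

PROOF. By (4.3) and Lemmas 1 and 2,
$$|\hat R(a)-\gamma(0)-R(a)|\le C\ell^2R(a)^{1/2},\qquad a\in\mathcal U.$$
Since $R(a^*)\le C/b$, we obtain $R(\tilde a)\le C/b$. Lemma 1 then gives $\mu(\tilde a)\le Cb^2$. At least three quarters of the mass of $\tilde a$ lies on $|k|\le2T\mu(\tilde a)^{1/2}$. Since $\|\tilde a\|^2\le C/H$, the Cauchy–Schwarz inequality gives $\mu(\tilde a)\ge b^2/C$.

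The derivative of $\hat R$ at $\tilde a$ in the direction $a-\tilde a$ is $2\langle\rho,a-\tilde a\rangle$, where
$$\rho(k)=T\tilde a(k)-\gamma(k)+(\tilde a*\gamma)(k)+B(\tilde a,\delta_k)+2D(\tilde a,\delta_k).$$
Put $\Lambda=\langle\rho,\tilde a\rangle=R(\tilde a)+\tilde O(b^{-1/2})$. By optimality, $\langle\rho,U_n\rangle\ge\Lambda$ for all $n$, with equality whenever $U_n$ has positive weight in $\tilde a$. In particular, equality holds when $n$ is the largest lag in the support of $\tilde a$. If this $n$ exceeds $H$, Lemmas 1 and 2 give
$$C/b\ge\langle\rho,U_n\rangle\ge C^{-1}Tb^2(n/T)^2-\tilde O(b^{-1/2}).$$
Hence $n\le CH$ in every case.

Let $\kappa_0=b\Lambda$ and $\kappa_1=15\mu(\tilde a)/(4b^2)$. These have the stated bounds, so $A$ can be chosen as required. For $|k|\le K$, (4.5) and (4.9) give
$$bB(\tilde a,\delta_k)=\kappa_1x_k^2+O(b^{2\alpha}),\qquad bD(\tilde a,\delta_k)=\tilde O(b^{1/2+\alpha})=O(b^{2\alpha}).$$
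Therefore $q=b(\rho-\Lambda)$ has the form $f-p-\xi-e$, with $e$ as stated. The bound on $e$ follows from (4.10). The vector $q$ has a nonnegative inner product with every element of the cone and is orthogonal to $f$. These two conditions characterize the projection. □

Let $\tilde x$ be the largest $x_k$ in the support of $f$. The proof has also shown that
$$[q]_{\tilde x}=0,\qquad[qf]=0,\qquad q=f-p-\xi-e.\tag{4.15}$$
Put
$$d=\lceil b^{1/3}H\rceil,\qquad n_k=\min(|k|,d)+1,\qquad\omega_k=(bH/n_k)^{1/2}.$$
Then $\omega_k\asymp b^{1/3}$ for $|k|\ge d$. Direct summation gives $[\omega]_A\le Cb^{1/3}$ and $[\omega^2]_t\le C(tb^{2/3}+b\ell)$.

**LEMMA 6.** *There are random variables $\Omega_k$, $|k|\le K$, with $\Omega_k=\tilde O(\omega_k)$ and $E\Omega_k^8\le C\omega_k^8$, that have the following property. If $p(x)=\kappa_0-\kappa_1x^2$ with $0\le\kappa_1\le C$ and $p(A-1)\le0$, and if $e$ is symmetric, then*
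$$\{p(x_k)-\Omega_k-\|e\|_\infty\}_+\le\Pi(p+\xi+e)(k)\le\{p(x_k)+\Omega_k+\|e\|_\infty\}_+ .$$

PROOF. For $k\ge0$, set
$$\Omega_k=\Omega_{-k}=Cb^{1/3}+\max_{k\le t\le K}|\bar\xi((k-d)_+,t)|+\max_{0\le s\le k}|\bar\xi(s,k+d)|.$$
The upper bound follows by taking $s=(k-d)_+$ in (4.14). The lower bound follows by taking $t=k+d$ when $x_k\le A-1$, and it is trivial otherwise.

Each average in $\Omega_k$ has at least $n_k$ terms, so (4.8) gives $\Omega_k=\tilde O(\omega_k)$. A sum of $n$ consecutive values of $\xi$ has eighth moment at most $C(bHn)^4$. By the maximal inequality of Móricz (1976), the same bound holds, with another constant, for the maximum of its partial sums. Group the averages according to whether their length lies in $[2^in_k,2^{i+1}n_k)$. This gives $E\Omega_k^8\le C\sum_{i\ge0}2^{-4i}\omega_k^8$. □

**LEMMA 7.** *We have $f-w=\tilde O(\omega)$ and $\tilde x=1+\tilde O(b^{1/3})$. Both $\kappa_0$ and $\kappa_1$ equal $\frac34+\tilde O(b^{1/2})$, and*
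$$\tfrac43\kappa_1=1+\tfrac43[v(\xi+e)]+\tilde O(b^{2/3}).\tag{4.16}$$

PROOF. By Lemmas 5 and 6, $f-p_+=\tilde O(\omega)$. Since $[f]=1$ and $[x^2f]=4\kappa_1/15$, we have $\kappa_0>0$ and, with $t=(\kappa_0/\kappa_1)^{1/2}$,
$$\tfrac43\kappa_1t^3=\int p_+=1+\tilde O(b^{1/3}),\qquad\tfrac4{15}\kappa_1t^5=\int x^2p_+=\tfrac4{15}\kappa_1+\tilde O(b^{1/3}).$$
Thus $t=1+\tilde O(b^{1/3})$, and $\kappa_0$ and $\kappa_1$ equal $\frac34+\tilde O(b^{1/3})$. Lemma 6 now gives the assertions about $f$ and $\tilde x$.

To improve the rate, we use (4.15). The lags with $|x_k|$ between $\tilde x$ and $1$ form two arcs of length $\tilde O(b^{1/3})H$. On these arcs $f$, $p$ and $e$ are $\tilde O(b^{1/3})$. By (4.8), the sum of $\xi/H$ over them is $\tilde O(b^{2/3})$. Hence $[q]_1=\tilde O(b^{2/3})$.

Next, $[qw]=[q(w-f)]$. Wherever $w-f$ is nonzero, $f-p-e=\tilde O(\omega)$. This part of $q$ therefore contributes $\tilde O([\omega^2]_A)=\tilde O(b^{2/3})$.

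To treat $[\xi(w-f)]$, cut $\{0,\dots,K\}$ into consecutive blocks whose lengths double until they reach $d$ and then remain equal to $d$. There are $O(b^{-1/3})$ blocks, and a block $J$ satisfies $|J|\le Cn_k$ for all $k\in J$. By (4.8), the partial sums of $\xi/H$ on $J$ are $\tilde O\{(b|J|/H)^{1/2}\}$. The maximum of $|w-f|$ on $J$ is $\tilde O\{(bH/|J|)^{1/2}\}$. The total variation of $w-f$ on $J$ obeys the same bound, because $f$ is monotone and $w$ is Lipschitz. Summation by parts shows that each block contributes $\tilde O(b)$. It follows that $[qw]=\tilde O(b^{2/3})$, and hence $[qx^2]_1=\tilde O(b^{2/3})$.

The mass of $f$ outside $[-1,1]$ is $\tilde O(b^{2/3})$. Writing out $[q]_1$ and $[q(3x^2-1)]_1$ therefore gives
$$1=2\kappa_0-\tfrac23\kappa_1+[\xi+e]_1+\tilde O(b^{2/3}),$$
$$\tfrac45\kappa_1-1=-\tfrac8{15}\kappa_1+[(3x^2-1)(\xi+e)]_1+\tilde O(b^{2/3}).$$
The second equation is (4.16). By (4.8), summation by parts and the bound on $e$, both bracketed terms are $\tilde O(b^{1/2})$. □

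Let $f^\circ=\Pi\{\frac34(1-x^2)+\xi\}$. Lemmas 5 and 7 and the contraction property give
$$\|f-f^\circ\|_\infty=\tilde O(b^{1/2}).\tag{4.17}$$
The analysis of $f^\circ$ follows the classical argument for monotone estimates [Prakasa Rao (1969); Brunk (1970); Groeneboom (1985)]. The only difference is that our noise variables are uncorrelated but not independent.

**LEMMA 8.** *Let $Q_T(x)=b^{-1/3}\{f^\circ(\lfloor xH\rfloor)-w(x)\}$. At finitely many distinct points $x\in(0,1)$, the variables $Q_T(x)$ converge jointly to independent variables distributed as $(6x)^{1/3}\zeta$. Moreover,*
$$b^{-2/3}[(f^\circ-w)^2]\to\tfrac15\,6^{5/3}E\zeta^2\qquad\text{in probability}.$$

PROOF. Fix $x\in(0,1)$ and a real number $c$. Put $k=\lfloor xH\rfloor$ and $\theta=w(x)+cb^{1/3}$, which is positive for large $T$. Let $n^*$ be the smallest maximizer, over $-1\le n\le K$, of
$$\sum_{|l|\le n}\{\tfrac34(1-x_l^2)+\xi(l)-\theta\}.$$
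Before truncation at zero, $f^\circ$ is the slope of the least concave majorant of the cumulative sums. Hence $f^\circ(l)>\theta$ if and only if $|l|\le n^*$.

Write $n=k+tb^{1/3}H$. Subtract the value of the sum at $k$ and divide by $2Hb^{2/3}$. Uniformly for bounded $t$, the result is
$$\mathbb B_T(t)-\tfrac34xt^2-ct+o(1),$$
where $\mathbb B_T(t)$ is the signed sum of $\xi(l)/(Hb^{2/3})$ between $k$ and $n$.

The increments of $\mathbb B_T$ are uncorrelated, and $\operatorname{var}\mathbb B_T(t)\to|t|$. A linear combination of its values, including values at different points $x$, is a multiple of $\langle u,\gamma\rangle$ for a bounded vector $u$ supported on $O(d)$ positive lags. Since $\max_j|W_j(u)|\le Cd=o\{(Td)^{1/2}\}$, Lyapunov's theorem applies to (4.1). The eighth moment bound gives tightness of the linearly interpolated processes. The processes attached to distinct points $x$ therefore converge, on compact intervals, to independent Brownian motions.

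Let $t^*=(n^*-k)/(b^{1/3}H)$. If $|t^*|>t_0$ with $t_0$ large, then $|f^\circ-w|\ge(xt_0-|c|)b^{1/3}$ at one of the lags $k\pm\lfloor t_0b^{1/3}H\rfloor$. By Lemma 6, this has probability at most $C(xt_0-|c|)^{-8}$. So $t^*$ is tight. The limiting process has a unique maximizer, and the argmax theorem [Kim and Pollard (1990), Theorem 2.7] together with Brownian scaling gives
$$t^*\to(3x/4)^{-2/3}\zeta-2c/(3x)\qquad\text{in distribution}.$$
Since $\zeta$ has a continuous distribution,
$$P\{Q_T(x)>c\}=P(t^*\ge0)\to P\{(6x)^{1/3}\zeta>c\}.$$
The same argument applies jointly at several points.

Fix $0<\eta<1$. By Lemma 6, the eighth moments of $Q_T(x)$ are bounded on $[\eta,1)$. Convergence at pairs of points and dominated convergence show that the mean of $\int_\eta^1Q_T^2$ tends to $E\zeta^2\int_\eta^1(6x)^{2/3}dx$ and that its variance tends to zero. The lags with $|x_k|<\eta$ contribute at most $C\eta+o(1)$ to the mean of $b^{-2/3}[(f^\circ-w)^2]$. By Lemma 6, the lags with $|x_k|>1$ contribute $\tilde O(b^{1/3})$. Let $\eta\to0$ and note that $2\int_0^1(6x)^{2/3}dx=6^{5/3}/5$. □

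PROOF OF THEOREM 2. Part (i) follows from (4.17) and Lemma 8.

For (ii), (4.4), (4.5) and Lemma 2 give
$$bL(a^*)=\int w^2+\tfrac{15}4\Big(\int x^2w\Big)^2+o_p(1)=\tfrac34+o_p(1).$$
By Lemma 7, $\|\tilde a-a^*\|_1=\tilde O(b^{1/3})$. Hence (4.10) yields
$$\langle\tilde a*\tilde a-a^**a^*,\gamma\rangle=\langle\tilde a-a^*,(\tilde a+a^*)*\gamma\rangle=\tilde O(b^{-1/6}).$$
For $|k|,|l|\le K$, both $X(\delta_k,\delta_l)$ and the remainder in (4.5) are $\tilde O(b^{-1/2})$. The corresponding quadratic forms therefore differ by $\tilde O(b^{-1/6})$ between $\tilde a$ and $a^*$. By (4.4),
$$b\{L(\tilde a)-L(a^*)\}=[f^2]-[w^2]+\tfrac{15}4\{[x^2f]^2-[x^2w]^2\}+\tilde O(b^{5/6}).$$
We have $[x^2w]=\frac15+O(1/H)$, $[f-w]=O(1/H)$ and $2w+\frac32x^2=\frac32+\frac32(x^2-1)_+$. The right-hand side thus equals
$$[(f-w)^2]+\tfrac32[(x^2-1)_+f]+\tfrac{15}4[x^2(f-w)]^2+\tilde O(b^{5/6}).$$
By Lemma 7, the second and third terms are $\tilde O(b)$. The result now follows from (4.17) and Lemma 8. □

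PROOF OF THEOREM 3. Since $(\tilde b/b)^2=\frac43\kappa_1$, Lemma 7 gives
$$\tilde b/b-1=\tfrac23[v(\xi+e)]+\tilde O(b^{2/3}).$$
By Lemma 5,
$$[v(\xi+e)]=b\langle v_H,\gamma\rangle-b\langle\tilde a,v_H*\gamma\rangle+O(b^{2\alpha}).$$
Summation by parts and (4.8) show that $\|v_H*\gamma\|_\infty=\tilde O(b^{-1/2})$. Replacing $\tilde a$ by $a^*$ therefore causes an error $\tilde O(b^{5/6})$. Because $\alpha>1/4$,
$$\tilde b/b-1=\tfrac23b\,\langle v_H-a^**v_H,\gamma\rangle+o_p(b^{1/2}).$$
By (4.1) and $W_0(a^*)=1$, this is (2.2).

The inner product has variance
$$2T\|v_H-a^**v_H\|^2\sim2b^{-1}\int(v-w*v)^2 .$$
This tends to infinity, while the coefficients in (4.1) remain bounded. Lyapunov's theorem gives the normal limit. □

## APPENDIX

**Unknown noise variance.** Suppose that $\sigma^2$ in (1.1) is replaced by an estimate with error $O_p(T^{-1/2})$, such as the first-difference estimate of Rice (1984). Apart from an additive constant of size $O_p(\sqrt T)$, this changes only the linear term $-2\langle a,\gamma\rangle$ in (4.3). In that term, $\gamma(0)$ is altered by $O_p(\sqrt T)$.

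In the proof of Theorem 1, the change is at most $O_p(1)(T\|a\|^2)^{1/2}$, which is absorbed by the right-hand side of (4.13).

For Theorems 2 and 3, the altered vector still satisfies (4.8) with probability tending to one. Hence Lemmas 5 and 7, the $\tilde O$ bound in Lemma 6, and (4.17) all hold with $\xi(0)$ altered by $O_p(b\sqrt T)$. By (4.14), this alteration moves $f^\circ(k)$ by at most $O_p(b\sqrt T)/(2|k|+1)$. The displacement is $O_p(T^{-1/2})$ at lags of order $H$, and it has a squared norm $[\,\cdot^2]$ of order $O_p(b)=o_p(b^{2/3})$. The term $[v\xi]$ changes by $O_p(T^{-1/2})=o_p(b^{1/2})$. All three theorems therefore remain valid.
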